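\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\hE}{\mathbb{\hat{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The sample size needed to reach the mean set\\ under sublinear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Consider i.i.d.\ $d$-dimensional random vectors under a
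sublinear expectation, generated by laws of variance at most $1$, whose unknown
mean set $\Theta$ has diameter at most $D$. For $r,\delta\leq1/4$, we study the
number of observations needed to produce a point within distance $r$ of
$\Theta$, outside an event of capacity $\delta$. Put
$\Psi(\kappa)=\min\{1/\delta,(1+\kappa)\log(1/\delta)/\log(2+\kappa)\}$. Up to
universal constants, this number is $r^{-2}\Psi(Dr)$ if $d\geq D/r$, and
$r^{-2}\Psi(d)$ if the diameter is unrestricted. For the other parameters we
determine it up to a factor of order $\log(e+D/(dr))$. In particular, for large
enough dimension and diameter, no estimator improves the order of the Chebyshev
bound for the sample mean. Under classical independence,
$O(r^{-2}\log(1/\delta))$ observations suffice for every diameter when
$r\leq d^{-3}$. Thus, for such $r$, for $\delta\leq1/d$ and for unrestricted
diameter, Peng's independence costs a factor of order $d/\log(d+1)$.

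\section{Introduction}

Let $\{X_i\}_{i=1}^n\subset L^2(\Omega;\R^d)$ be independent and identically
distributed (i.i.d.) under a regular sublinear expectation
$\hE=\sup_{P\in\cP}E_P$, with capacity $V=\sup_{P\in\cP}P$. Denote by
$\Theta=\{E_P[X_1]:P\in\cP\}$ the mean set and by $\rho_\Theta$ the distance to
it. Fang et al.\ \cite{FP} bounded the mean square distance from the sample mean
$\bar X_n$ to $\Theta$ when $\Theta$ is a polytope, and applied the
one-dimensional case to statistical inference. Li and Hu \cite{LH} proved for
arbitrary $\Theta$ that
\begin{equation}
\hE[\rho_\Theta^2(\bar X_n)]\leq\frac{\bar\sigma^2}{n},\qquad
\bar\sigma^2=\inf_{\theta\in\Theta}\hE[|X_1-\theta|^2]. \label{e-LH}
\end{equation}
The constant $\bar\sigma$ measures both the noise and the size of $\Theta$.
Following \cite{FP}, we keep the two apart. We assume that $\Theta$ has diameter
at most $D$ and that the distribution of $X_1$ is generated by a family of laws
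of variance at most $\sigma^2$. The martingale argument of \cite{HLL,LH} gives
(\ref{e-LH}) with $\sigma$ in place of $\bar\sigma$, whatever $d$ and $D$ are
(see (\ref{e-cheb})). From now on we rescale so that $\sigma=1$. Then
\begin{equation}
V(\rho_\Theta(\bar X_n)>r)\leq\delta\quad\text{if}\quad n\geq\frac1{r^2\delta}.
\label{e-intro}
\end{equation}

If $\hE$ is linear, the factor $1/\delta$ in (\ref{e-intro}) is a defect of the
sample mean. Other estimators need only $Cr^{-2}\log(1/\delta)$ observations, in
every dimension and with no further moment assumption \cite{Ca,DLLO,Mi,LM}. Under
sublinear expectations, Seyoum \cite{Se} obtained exponential bounds for
$\rho_\Theta(\bar X_n)$, but for bounded vectors. Mean uncertainty creates a new
difficulty for unbounded ones: a distant observation may be a large error, or it
may come from a distant point of $\Theta$.

We ask how far (\ref{e-intro}) can be improved by an arbitrary estimator. One
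cannot hope to recover all of $\Theta$, since a single law may have produced the
whole sample, so the task is to find one point close to $\Theta$. Let
$n_*(r,\delta,d,D)$ be the least $n$ for which some estimator $T$ satisfies
$V(\rho_\Theta(T)>r)\leq\delta$ in every model as above. Throughout the paper
$r,\delta\in(0,1/4]$ and
\begin{equation}
L=\log\frac1\delta,\qquad
\Psi(\kappa)=\min\left\{\frac1\delta,\ \frac{(1+\kappa)L}{\log(2+\kappa)}\right\}.
\label{e-psi}
\end{equation}
As $\kappa$ grows, $\Psi$ increases from the classical order $L$ to the Chebyshev
order $1/\delta$. The letters $c,C$ denote positive universal constants, and
$\asymp$ means equality up to such constants. We prove three results.

First, Theorem \ref{t-1} determines $n_*$ up to a factor
$C\log(e+D/(dr))$ for all finite $D$. In particular,
\[
n_*(r,\delta,d,D)\asymp r^{-2}\Psi(Dr)\quad\text{if }d\geq D/r.
\]
This is the optimal dimension-free form of (\ref{e-intro}). The classical sample
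size suffices if $D\leq1/r$. If $D\geq1/(r\delta)$ and $d\geq1/(r^2\delta)$, then
(\ref{e-intro}) has the optimal order among all estimators.

Second, Theorem \ref{t-2} gives the optimal diameter-free form in each dimension:
\[
n_*(r,\delta,d,\infty)\asymp r^{-2}\Psi(d).
\]
We also find the leading constant as $d\to\infty$ and $r\to0$. For example,
$n_*\sim\lfloor a\rfloor d/r^2$ if $\delta=d^{-a}$ and $a>1$ is not an integer.
The lower bound uses polytopes of exponentially large diameter; see Remark
\ref{r-size}.

Third, Theorem \ref{t-3} identifies the cause of this dependence on $d$. If the
same laws are combined by product measures, and $r\leq d^{-3}$, then
$Cr^{-2}L$ observations suffice for every diameter. So for $D=\infty$,
$r\leq d^{-3}$ and $\delta\leq1/d$, independence in the sense of Peng multiplies
the optimal sample size by a factor of order $d/\log(d+1)$. The mean square bound
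for the sample mean is the same under both notions of independence.

The closest earlier work known to us is that of Chen and Cherapanamjeri \cite{CC}
on a classical i.i.d.\ sample with unknown covariance and Mahalanobis loss. They
obtained an upper bound of order $(dL/n)^{1/2}$ by Helly's theorem and a lower
bound of order $(dL/(n\log d))^{1/2}$. Our use of Helly's theorem follows theirs,
and a similar intersection of convex hulls occurs in Byzantine agreement
\cite{MHVG}. Their lower bound does not apply here, because our loss is Euclidean
and our variance bound is known. In Lemma \ref{l-hide} the obstruction comes
instead from the dependence of later means on earlier errors. Lattimore \cite{La}
found a related cost of adaptivity in regression. The estimator in Proposition
\ref{p-online} combines shrinkage weights \cite{CG} with leverage reweighting and
the determinant argument from \cite{CLM,CMP,HZZG}. The additional point is that
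observations lying deep inside $\Theta$ compensate for the large errors which
these weights fail to suppress.

Section 2 fixes the setting and reduces it to classical martingales. Section 3
constructs the estimators and proves the three theorems.

\section{Preliminaries}

We use the framework of \cite{P2019}. The space $\Omega$ is a complete separable
metric space, and $\hE$ is a regular sublinear expectation on the space
$C_{b.Lip}(\Omega)$ of bounded Lipschitz functions. The completion of this space
for the norm $\hE[|\cdot|^2]^{1/2}$ is $L^2(\Omega)$. There is a convex, weakly
compact set $\cP$ of probability measures with $\hE=\sup_{P\in\cP}E_P$
\cite{DHP}. A sequence $\{X_i\}_{i=1}^n\subset L^2(\Omega;\R^d)$ is i.i.d.\ if,
for all bounded Lipschitz $\varphi$ and $\psi$, we have
$\hE[\varphi(X_i)]=\hE[\varphi(X_1)]$ and
\[
\hE[\psi(X_1,\ldots,X_i)]
=\hE\big[\hE[\psi(x,X_i)]_{x=(X_1,\ldots,X_{i-1})}\big].
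\]
We need the following facts from Proposition 2.3 and Theorem 3.1 of \cite{LH};
see also \cite{HLL}.

\begin{proposition}
\label{p-LH}Let $\{X_i\}_{i=1}^n$ be i.i.d. The set $\{E_P[X_1]:P\in\cP\}$ is
convex and compact, with support function $g(v)=\hE[\langle v,X_1\rangle]$. For
$P\in\cP$ and Lipschitz $\varphi$, we have
$E_P[\varphi(X_i)|X_1,\ldots,X_{i-1}]\leq\hE[\varphi(X_1)]$, $P$-a.s.
\end{proposition}

A law $\mu$ on $\R^d$ has mean $m_\mu$ and variance $\int|x-m_\mu|^2\mu(dx)$. An
estimator is a Borel function of the sample and of an independent random seed.
Probabilities of events involving an estimator include the average over the seed.

\begin{definition}
Let $D\in[0,\infty]$. A family $\cM$ of laws on $\R^d$ is \emph{admissible} if
its members have variance at most $1$, and the closed convex hull $\Theta$ of
their means is compact with diameter at most $D$. It \emph{generates} an i.i.d.\
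sequence if $\hE[\varphi(X_1)]=\sup_{\mu\in\cM}\int\varphi\,d\mu$ for
$\varphi\in C_{b.Lip}(\R^d)$.

An estimator $T$ is \emph{valid} if $V(\rho_\Theta(T)>r)\leq\delta$ for every
i.i.d.\ sequence generated by an admissible family. We denote by
$n_*(r,\delta,d,D)$ the least sample size of a valid estimator. We define
$n_\otimes(r,\delta,d,D)$ in the same way, with $V$ replaced by the supremum of
the product measures $\mu_1\otimes\cdots\otimes\mu_n$, $\mu_i\in\cM$.
\end{definition}

The estimator may depend on $r,\delta,d,D$, but not on $\cM$. It may ignore
observations, so valid estimators exist for all $n\geq n_*$.

\begin{lemma}
\label{l-rep}Let $\cM$ be admissible.
\begin{description}
\item[(1)] If $\cM$ generates $\{X_i\}_{i=1}^n$, then
$\Theta=\{E_P[X_1]:P\in\cP\}$. For each $P\in\cP$, the law of the sample under
$P$ is that of a sequence $X_i=\theta_i+\eps_i$, adapted to some filtration
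$(\cG_i)$, such that $\theta_i\in\Theta$ is $\cG_{i-1}$-measurable and
\begin{equation}
E[\eps_i|\cG_{i-1}]=0,\qquad E[|\eps_i|^2|\cG_{i-1}]\leq1. \label{e-mart}
\end{equation}
\item[(2)] If $\cM$ is a finite family of finitely supported laws, it generates
an i.i.d.\ sequence on a finite space such that
$E[\varphi(Y_1,\ldots,Y_n)]\leq\hE[\varphi(X_1,\ldots,X_n)]$ for every $\varphi$
and every adapted sequence $(Y_i)$ whose conditional laws given the past belong
to $\cM$.
\end{description}
\end{lemma}

\begin{proof}
(1) By monotone approximation, the second moments of the laws in $\cM$ are at
most $\hE[|X_1|^2]$. Hence the weak closure $\overline{\cM}$ is compact, the mean
is continuous on it, and its members have variance at most $1$. Truncation gives
$g(v)=\sup_{\mu\in\cM}\langle v,m_\mu\rangle$, which identifies $\Theta$.

Let $\nu_i$ be the conditional law of $X_i$ given $X_1,\ldots,X_{i-1}$ under $P$.
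By Proposition \ref{p-LH},
$\int\varphi\,d\nu_i\leq\max_{\mu\in\overline{\cM}}\int\varphi\,d\mu$ a.s.\ for
each $\varphi\in C_{b.Lip}(\R^d)$. One null set serves for all $\varphi$. Indeed,
the functions with a given bound and Lipschitz constant are separable for locally
uniform convergence, and both sides are continuous for this convergence by
tightness. By the separation theorem, $\nu_i$ belongs to the compact convex set of
mixtures $\int\mu\,\pi(d\mu)$, where $\pi$ is a probability on $\overline{\cM}$.

A continuous surjection between compact metric spaces has a Borel right inverse.
So we can choose $\pi=\pi_i$ as a Borel function of $X_1,\ldots,X_{i-1}$. Now draw
successively $\mu_i$ from $\pi_i$ and $X_i$ from $\mu_i$, and put
$\theta_i=m_{\mu_i}$ and $\cG_{i-1}=\sigma(X_1,\ldots,X_{i-1},\mu_1,\ldots,\mu_i)$.

(2) Let $S$ be the union of the supports, and let $X_i$ be the coordinates on
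$\Omega=S^n$. Define $\hE$ by applying $\max_{\mu\in\cM}\int\cdot\,d\mu$ to the
variables $x_n,\ldots,x_1$ in turn. The coordinates are i.i.d., and the
inequality follows by backward induction.
\end{proof}

Since $\Theta$ is convex, $\rho_\Theta(\bar X_n)\leq|\sum_i\eps_i|/n$. As in
\cite{LH}, this gives
\begin{equation}
\hE[\rho_\Theta^2(\bar X_n)]\leq1/n. \label{e-cheb}
\end{equation}

We shall use Bennett's inequality in the form of \cite[Theorem 3.4]{Pi}. If
martingale differences in a Euclidean space are bounded by $a$, and their
conditional second moments have sum at most $b^2$, then their sum has norm at
least $t$ with probability at most $2(eb^2/(ta))^{t/a}$.

\begin{lemma}
\label{l-tail}Let $X_i=\theta_i+\eps_i$ be as in Lemma \ref{l-rep}. Let $k\geq1$
be an integer and
\begin{equation}
u\geq e(3/\delta)^{1/k},\qquad M=\sqrt{un/k},\qquad B=\{i:|\eps_i|>M\}.
\label{e-par}
\end{equation}
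Each of the following statements holds with probability at least $1-\delta/3$.
\begin{description}
\item[(1)] $|B|<k$.
\item[(2)] $|\sum_i(Y_i-E[Y_i|\cG_{i-1}])|\leq2kM$, for a given adapted sequence
of scalars or vectors with $|Y_i|\leq|\eps_i|1_{\{i\notin B\}}$.
\item[(3)] $|\sum_{i\notin B}W_i(X_i)\eps_i|\leq4kM$, for given
$\cG_{i-1}$-measurable functions $W_i:\R^d\to[0,1]$ with Lipschitz constant at
most $1/M$.
\end{description}
\end{lemma}

\begin{proof}
The probability that (1) fails is at most
$\binom nkM^{-2k}\leq(e/u)^k\leq\delta/3$. For (2), Bennett's inequality with
$a=2M$, $b^2=n$ and $t=2kM$ gives the bound $2(e/(4u))^k\leq\delta/3$. For (3),
take $Y_i=W_i(X_i)\eps_i1_{\{i\notin B\}}$. We have
$|W_i(X_i)-W_i(\theta_i)|\leq|\eps_i|/M$, and (\ref{e-mart}) gives
$|E[\eps_i1_{\{i\notin B\}}|\cG_{i-1}]|\leq1/M$. Thus
$|E[Y_i|\cG_{i-1}]|\leq2/M$. Since $n/M\leq kM$, (3) follows from (2).
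\end{proof}

\section{Main results}

We begin with two estimators. The first does not depend on $D$. It rests on
Helly's theorem: finitely many convex sets in $\R^d$ have a common point if any
$d+1$ of them do.

\begin{proposition}
\label{p-helly}Let $k,u$ satisfy (\ref{e-par}), and suppose that
$N:=(d+1)(k-1)<n$. There is an estimator $T$ such that, for every i.i.d.\
sequence generated by an admissible family of any diameter,
\[
V\left(\rho_\Theta(T)>\frac{\sqrt{Nn}+5\sqrt{ukn}}{n-N}\right)\leq\delta.
\]
\end{proposition}

\begin{proof}
For a set $A$ of at most $N$ indices, let $m_A$ be the average of the $X_i$ with
$i\notin A$. For $|B'|<k$, put
\[
Z(B')=\operatorname{conv}\{m_A:A\supset B',\ |A|\leq N\}.
\]
The sets $Z(B_0),\ldots,Z(B_d)$ all contain $m_{B_0\cup\cdots\cup B_d}$. Hence
$\bigcap_{B'}Z(B')$ is nonempty. Let $T$ be its point of least norm. This is a
Borel function of the sample, since the intersection is locally bounded and has
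closed graph.

Fix $P\in\cP$ and use Lemma \ref{l-rep}. Put $Y_i=\eps_i1_{\{i\notin B\}}$. If
$|B|<k$, then $T\in Z(B)$. By convexity of $\rho_\Theta$, for every $h>0$,
\[
(n-N)\rho_\Theta(T)\leq\max_{|A|\leq N}\Big|\sum_{i\notin A}Y_i\Big|
\leq\Big|\sum_iY_i\Big|+Nh+\sum_i(|Y_i|-h)^+.
\]
The conditional mean of $Y_i$ has norm at most $1/M$. That of $(|Y_i|-h)^+$ is at
most $1/(4h)$, because $(x-h)^+\leq x^2/(4h)$. We apply Lemma \ref{l-tail}(1) once
and Lemma \ref{l-tail}(2) twice. With probability at least $1-\delta$,
\[
(n-N)\rho_\Theta(T)\leq5kM+Nh+\frac n{4h}.
\]
Take $h=\frac12\sqrt{n/N}$. If $N=0$, the terms involving $h$ are not needed.
\end{proof}

The second estimator is a weighted mean which can be computed in one pass. Its
error bound contains neither $d$ nor $D$.

\begin{proposition}
\label{p-online}Let $D<\infty$, and let $k,u,M$ satisfy (\ref{e-par}). Suppose
that $n\geq12k$ and that either $D\leq M$ or $n\geq C_1kd\log(1+D/M)$, where $C_1$
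is a sufficiently large universal constant. There is an estimator $T$ such that,
for every i.i.d.\ sequence generated by an admissible family,
\[
V\big(\rho_\Theta(T)>60\sqrt{uk/n}\big)\leq\delta.
\]
\end{proposition}

\begin{proof}
Let $x_0$ be the first of $X_1,\ldots,X_{2k}$ which lies within distance $D+2M$ of
at least $k+1$ of these observations, and let $x_0=X_1$ if there is none. Put
$R=2D+3M$ and $\tilde x=(R,x-x_0)\in\R^{d+1}$. Set $W_i=0$ for $i\leq2k$, and
write $w_i=W_i(X_i)$. Starting from $S_{2k}=81M^2I_{d+1}$, define for $i>2k$
\[
W_i(x)=\min\big\{1,(\tilde x^TS_{i-1}^{-1}\tilde x)^{-1/2}\big\},\qquad
S_i=S_{i-1}+\frac{w_i^2}{4k}\tilde X_i\tilde X_i^T.
\]
The estimator is $T=\sum_iw_iX_i/\sum_iw_i$.

Fix $P\in\cP$. Each $W_i$ is $\cG_{i-1}$-measurable and $(1/M)$-Lipschitz. Apply
Lemma \ref{l-tail}, with $Y_i=|\eps_i|^21_{\{i\notin B\}}/M$ in part (2). With
probability at least $1-\delta$,
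\begin{equation}
|B|<k,\qquad\sum_{i\notin B}|\eps_i|^2\leq3kM^2,\qquad
\Big|\sum_{i\notin B}w_i\eps_i\Big|\leq4kM. \label{e-good}
\end{equation}
We work on this event. The observations with $i\notin B$ are within distance
$D+2M$ of each other. So $x_0$ has the stated property, and it is within distance
$D+2M$ of one of them. Consequently $|x_0-\theta|\leq R$ for all
$\theta\in\Theta$, and $|\tilde X_i|\leq5R/3$ for $i\notin B$.

\emph{Step 1: the total weight is at least $n/2$.} Let
$I=\{i>2k:i\notin B,\ w_i<1\}$. If $D\leq M$, then $5R/3<9M$ and $I$ is empty.
Suppose that $D>M$, so that $R\leq5D$. Define $S_i'$ like $S_i$, but adding only
the terms with index in $I$. Then $S_i'\leq S_i$. For $i\in I$ we have
$w_i^2\tilde X_i^TS_{i-1}^{-1}\tilde X_i=1$, and hence
$\det S_i'\geq(1+\frac1{4k})\det S_{i-1}'$. Comparing the determinant of $S_n'$
with its trace, we get
\[
\frac{|I|}{5k}\leq(d+1)\log\left(1+\frac{|I|}{k(d+1)}\frac{D^2}{M^2}\right).
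\]
Thus $z=|I|/(k(d+1))$ satisfies $z\leq5\log(1+z)+10\log(D/M)$, which implies
$z\leq C\log(1+D/M)$. For $C_1$ large this gives $|I|\leq n/4$. In both cases
$\sum_iw_i\geq n-3k-|I|\geq n/2$.

\emph{Step 2: the error in a fixed direction.} Let $|v|=1$ and write
\[
y_i=\langle v,X_i\rangle-g(v)=\langle v,\eps_i\rangle-a_i,\qquad
a_i=g(v)-\langle v,\theta_i\rangle\geq0.
\]
Put $s=\max_iw_i|y_i|$ and $b=\sum_{i\notin B}w_ia_i$. By (\ref{e-good}),
\begin{equation}
\sum_iw_iy_i\leq4kM+ks-b. \label{e-pull}
\end{equation}
We show that $s$ can be large only if $b\geq ks$. We have
$y_i=\langle v',\tilde X_i\rangle$ with $v'=((\langle v,x_0\rangle-g(v))/R,v)$ and
$|v'|^2\leq2$. The Cauchy--Schwarz inequality and the definition of $w_i$ give
\[
s^2\leq v'^TS_nv'\leq162M^2+\frac1{4k}\sum_iw_i^2y_i^2.
\]
Also $w_i^2y_i^2\leq w_i|y_i||\eps_i|+sw_ia_i$, so that
$w_i^2y_i^2\leq|\eps_i|^2+2sw_ia_i$. Using this for $i\notin B$, and the bound
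$s^2$ for $i\in B$, we obtain
\[
4ks^2\leq651kM^2+ks^2+2sb.
\]
If $b<ks$, it follows that $s\leq26M$. Therefore $ks-b\leq26kM$ in all cases. By
(\ref{e-pull}) and Step 1, $\langle v,T\rangle-g(v)\leq60kM/n$. This holds for
every unit vector $v$, so $\rho_\Theta(T)\leq60kM/n=60\sqrt{uk/n}$.
\end{proof}

We can now prove the first theorem, which covers all values of the parameters.

\begin{theorem}
\label{t-1}Let $r,\delta\in(0,1/4]$, $d\geq1$ and $D\in[0,\infty]$. Put
\[
\kappa_-=\min\{dr^2,Dr\},\qquad
\kappa_+=\min\Big\{d,\ dr^2\log\Big(1+\frac D{dr}\Big)\Big\}.
\]
Then
\begin{equation}
cr^{-2}\Psi(\kappa_-)\leq n_*(r,\delta,d,D)\leq Cr^{-2}\Psi(\kappa_+),
\label{e-main}
\end{equation}
and the lower bound also holds for $n_\otimes$. We have
$\Psi(\kappa_+)\leq\Psi(\kappa_-)\log(e+D/(dr))$. In particular,
$n_*(r,\delta,d,D)\asymp r^{-2}\Psi(Dr)$ if $d\geq D/r$.
\end{theorem}

\begin{proof}
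The function $(1+\kappa)/\log(2+\kappa)$ is increasing, and
$\Psi(\lambda\kappa)\leq\lambda\Psi(\kappa)$ for $\lambda\geq1$. Since
$\kappa_+\leq\kappa_-\log(e+D/(dr))$, only the bounds (\ref{e-main}) need proof.

\emph{Step 1: the upper bound.} Let $\kappa=\kappa_+$. If $2+\kappa\geq1/\delta$,
then $\Psi(\kappa)\geq1/\delta-1$, and (\ref{e-cheb}) suffices. Otherwise take
\[
k=\Big\lceil\frac L{\log(2+\kappa)}\Big\rceil,\qquad u=9(2+\kappa),\qquad
n=\lceil Cuk/r^2\rceil
\]
with $C$ large. Then (\ref{e-par}) holds and $uk\leq36\Psi(\kappa)$. If
$\kappa=d$, Proposition \ref{p-helly} gives an error of at most
$12\sqrt{uk/n}\leq r$. If $\kappa<d$, then $M\geq9\kappa/r\geq\min\{D,dr\}$. So
either $D\leq M$, or $M\geq dr$ and $kd\log(1+D/M)\leq k\kappa/r^2$. Proposition
\ref{p-online} applies and gives an error of at most $r$.

\emph{Step 2: reduction of the lower bound.} We shall use only product measures
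built from finite families of finitely supported laws. By Lemma \ref{l-rep}(2),
the argument then applies to both $n_*$ and $n_\otimes$. Let $T$ use $n$
observations and have failure probability at most $\delta$ under each such
measure. The same bound holds when the family and the product measure are chosen
at random. When the laws are supported by a subspace, we may project $T$ onto it.

We start with the classical two-point argument (cf.\ \cite{DLLO}). Let $\mu_\pm$
put mass $4r^2$ at $\pm e_1/(2r)$ and the remaining mass at $0$. These laws have
variance at most $1$ and means $\pm2re_1$. On the zero sample, $T$ fails for one of
the families $\{\mu_+\}$, $\{\mu_-\}$. Hence $(1-4r^2)^n\leq2\delta$, and
\begin{equation}
n\geq L/(16r^2). \label{e-two}
\end{equation}
Let $C_0$ be a large universal constant and let $\kappa=\kappa_-$. If
$\kappa<C_0$ or $\delta>1/C_0$, then $\Psi(\kappa)\leq CL$ and (\ref{e-two})
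suffices. Otherwise we prove
\begin{align}
n&\geq cr^{-2}\min\{\kappa,1/\delta\}, \label{e-a}\\
n&\geq cr^{-2}k\kappa\quad\text{for every integer }k\geq1\text{ with }
\delta\leq\kappa^{-6k}. \label{e-b}
\end{align}
These imply $n\geq cr^{-2}\Psi(\kappa)$: use (\ref{e-a}) if $\delta>\kappa^{-6}$,
and (\ref{e-b}) with $k=\lfloor L/(6\log\kappa)\rfloor$ otherwise. In the next two
steps $a=\kappa/(2r)$, so that $1\leq a\leq D/2$. Recall that $d\geq\kappa/r^2$.

\emph{Step 3: proof of (\ref{e-a}).} We may assume that $n\leq\kappa/(32r^2)$.
Then $a\geq16rn$, and we can regard $\mathbb C^n$ as a subspace of $\R^d$. Let
$h_1,\ldots,h_n$ be independent uniform angles. Independently of them, let
$\omega_1,\ldots,\omega_n$ be i.i.d., symmetric and finitely valued, with
$E[\omega_j^2]\leq a^{-2}$. Put
\[
X_j=ae^{\ii(h_j+\omega_j)}e_j,\qquad
\alpha_j=a^{-1}e^{-\ii(h_j+\omega_j)}T_j,\qquad
\beta_j=|\operatorname{Re}\alpha_j|,
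\]
where $T_j$ is the $j$th coordinate of $T$. For fixed $h$, the laws of the $X_j$
form an admissible family, and the mean of $X_j$ is a real multiple of
$e^{\ii h_j}e_j$. Thus
\begin{equation}
\rho_\Theta^2(T)\geq a^2\sum_j\big(\operatorname{Im}(\alpha_je^{\ii\omega_j})\big)^2.
\label{e-im}
\end{equation}
The angles $h_j+\omega_j$ are jointly uniform modulo $2\pi$ and independent of
$\omega$. So $\alpha$ is independent of $\omega$, and its law does not depend on
the law of $\omega$.

First take $\omega=0$. Then $\Theta$ lies in the hyperplane
$\sum_j\operatorname{Re}(z_je^{-\ii h_j})=a$. Hence
$\sum_j\beta_j\geq1-r\sqrt n/a\geq1/2$ with probability at least $1-\delta$.

Next, for $1\leq t\leq a$, let $\omega_j=\pm t/a$ with probability $1/(2t^2)$
each, and $\omega_j=0$ otherwise. Given $\alpha_j$, one of the two nonzero values
gives $a|\operatorname{Im}(\alpha_je^{\ii\omega_j})|\geq t\beta_j/2$. Select such
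a value, and call $j$ bad if $\omega_j$ takes it. For $t=1$, symmetry shows that
$\sum_{j\text{ bad}}\beta_j^2\geq|\beta|^2/2$ with conditional probability at
least $1/2$. By (\ref{e-im}), $P(|\beta|^2>8r^2)\leq2\delta$. Therefore the event
\[
G=\Big\{\sum_j\beta_j\geq\frac12,\ |\beta|^2\leq8r^2\Big\}
\]
has probability at least $1/2$.

Let $m(s)=\#\{j:\beta_j>s\}$. For $2r/a\leq s\leq2r$, take $t=2r/s$. If one of
these $m(s)$ indices is bad, then $T$ fails. On $G$ we have $m(s)\leq2t^2$, so the
conditional probability of failure is at least
$1-e^{-m(s)/(2t^2)}\geq m(s)/(4t^2)$. Hence $E[m(s)1_G]\leq16\delta r^2/s^2$.
Since $m$ is decreasing and $m(3r)=0$ on $G$, we get
$E[m(s)1_G]\leq36\delta r^2/s^2$ for all $s\geq2r/a$. As $1/(8n)\geq2r/a$,
\[
\frac14\leq E\Big[1_G\int_0^\infty m(s)\,ds\Big]
\leq\frac18+\int_{1/(8n)}^\infty\frac{36\delta r^2}{s^2}\,ds
=\frac18+288\delta r^2n.
\]
This proves (\ref{e-a}).

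\emph{Step 4: proof of (\ref{e-b}).} Put $N=\lfloor\kappa/(20r^2)\rfloor$, so that
$N+1\leq d$ and $N\leq a^2$. It suffices to derive a contradiction when $n=Nk$.
Let $\eta=1/(8k)$. For $s\in\{-1,1\}^N$ and $l\leq N$, let $\mu_l$ be the law of
$(ae_l,Y)\in\R^{N+1}$, where $Y=\pm1/2$ has mean $\eta s_l$. The family
$\{\mu_l\}_{l\leq N}$ is admissible.

Define a law $Q$ as follows. Choose $s$ uniformly. Draw labels $J_1,\ldots,J_n$
without replacement from an urn with $2k$ copies of each of $1,\ldots,N$. Then draw
the $X_i$ independently from $\mu_{J_i}$. Write $T=(a\alpha,y)$. If
$\rho_\Theta(T)\leq r$, then
\[
\sum_l\alpha_l\geq1-\frac{r\sqrt N}a\geq\frac12,\qquad
|Z|\leq2r,\quad\text{where }Z=y-\eta\sum_l\alpha_ls_l.
\]
Given the sample and the seed, the $s_l$ are independent. Each takes either sign
with probability at least $1/4$, since $((1+2\eta)/(1-2\eta))^{2k}\leq3$. Thus,
conditionally, $E[Z^2]\geq\frac34\eta^2|\alpha|^2$ and $E[Z^4]\leq CE[Z^2]^2$. If
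$\eta|\alpha|>4r$, the Paley--Zygmund inequality shows that $|Z|>2r$ with
conditional probability at least $c$. Hence $Q(|\alpha|>32kr)\leq C\delta$. As
$\delta\leq1/C_0$, with $Q$-probability at least $1/2$ we have both
$\sum_l\alpha_l\geq1/2$ and $|\alpha|\leq32kr$. By the Cauchy--Schwarz inequality,
at least $(128kr)^{-2}$ coordinates of $\alpha$ then exceed $1/(4N)$. Therefore
\begin{equation}
\sum_{j\leq N}Q\Big(\alpha_j>\frac1{4N}\Big)\geq\frac c{k^2r^2}. \label{e-many}
\end{equation}

We now explain the observations with label $j$ as errors. Put $q=1/(4a^2)$. The
family $\{(1-q)\mu_l+q\mu_j:l\neq j\}$ is admissible, since its variances are at
most $2qa^2+1/4$. On its mean set, the $j$th coordinate equals $1/(4a)\leq r$.
Since $a/(4N)>2r$, the estimator fails for this family if $\alpha_j>1/(4N)$.

Define $Q_j$ like $Q$, except that the labels are drawn from the urn without $j$,
and each is then replaced by $j$ independently with probability $q$. Given $s$,
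this is a mixture of product measures from the last family. So
$Q_j(\alpha_j>1/(4N))\leq\delta$.

Given the set $A=\{i:J_i=j\}$, the sample has the same law under $Q$ and $Q_j$. A
particular set $A$ has probability $q^{|A|}(1-q)^{n-|A|}$ under $Q_j$. Under $Q$
its probability is at most $N^{-|A|}$, and is zero if $|A|>2k$. Since
$1/(40\kappa)\leq qN\leq1/(20\kappa)$, we get
\[
Q_j\geq(qN)^{2k}(1-q)^nQ\geq(40\kappa)^{-2k}e^{-k}Q\geq\kappa^{-3k}Q.
\]
Now (\ref{e-many}) gives $N\delta\geq c\kappa^{-3k}k^{-2}r^{-2}$. Thus
$\delta\geq c\kappa^{-3k-1}k^{-2}>\kappa^{-6k}$ for $C_0$ large, a contradiction.
\end{proof}

\begin{remark}
Suppose that $\bar\sigma\leq1$ in (\ref{e-LH}). Then the laws of $X_1$ under $\cP$
form an admissible family with $D=2$, and $\kappa_+\leq1/2$. So $Cr^{-2}L$
observations suffice in every dimension. The larger values of $\Psi$ arise when the
mean uncertainty is much greater than the noise. If $D\geq1/(r\delta)$ and
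$d\geq1/(r^2\delta)$, then $\Psi(\kappa_-)\asymp1/\delta$, and the sample mean is
optimal up to a constant factor.
\end{remark}

For fixed $d$, the parameter $\kappa_-$ tends to $0$ with $r$. When $D=\infty$,
however, the upper bound in (\ref{e-main}) turns out to be the correct one. The
next lemma is the step that uses Peng's independence. It lets us displace an
observation after its error has been drawn, by a suitable choice of the later
means.

Let $J=(J_1,\ldots,J_n)$ take values in $\{0,\ldots,N\}^n$. A \emph{scenario}
$(P,t,m)$ consists of a law $P$ of $J$, a vector $t\in\R^N$ and a number $m$ such
that, with $t_0=0$,
\[
E_P[t_{J_i}|J_1,\ldots,J_{i-1}]\leq m,\qquad
E_P[t_{J_i}^2|J_1,\ldots,J_{i-1}]\leq1\qquad\text{for all }i.
\]

\begin{lemma}
\label{l-hide}Let $d\geq N+2$, $n\geq n_*(r,\delta,d,\infty)$, $r'>r$ and
$H<\infty$. There is an $\R^N$-valued function $\alpha$ of $J$ and of an
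independent seed such that, for every scenario with $|t|\leq H$,
\[
P(\langle t,\alpha\rangle>m+r')\leq4\delta.
\]
\end{lemma}

\begin{proof}
We work in $\R\times\R^{N+1}\subset\R^d$ with a valid estimator $T$. Choose
$\epsilon\in(0,1)$ with $\epsilon+(1+2\epsilon)r\leq r'$, and then
\[
\Lambda=1+\frac H\epsilon,\qquad A=\frac{n(\Lambda+H)}\delta,\qquad
K=1+\frac{2A\sqrt{N+1}}\epsilon.
\]
Put $\zeta_0=0$ and $\zeta_j=(\Lambda e_j,0)\in\R^{N+1}$ for $1\leq j\leq N$. For
$U=(U_1,\ldots,U_n)\in(\R^{N+1})^n$, define
\[
x_i(J,U)=\Big(K^i,\ \zeta_{J_i}+\sum_{l\leq i}K^{i-l}U_l\Big),\qquad
\beta(U)=\sum_{l\leq n}K^{-l}U_l.
\]
Let $(\hat z,\hat w)$ be the value of $T$ on the sample $(x_i(J,U))_{i\leq n}$.
Define $\alpha(J,U)\in\R^N$ and $\gamma(J,U)\in\R$ by
\[
(\Lambda\alpha,\gamma)=\hat w-\hat z\beta(U).
\]
We take the $U_i$ independent of $J$, i.i.d.\ and uniform on $[-A,A]^{N+1}$, and
include them in the seed. None of this depends on the scenario.

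Fix a scenario and a sign $s=\pm1$. On $\R^N\times\R$ put
\[
\ell(x,y)=\langle t,x\rangle/\Lambda+sy,\qquad\nu=(0,s),\qquad
\zeta_j'=\zeta_j-t_j\nu.
\]
The linear form $\ell$ has norm at most $1+\epsilon$, and $\ell(\zeta_j')=0$ for
all $j$. Fix a deterministic $v\in([-A,A]^{N+1})^n$ and set
$U_i'=v_i-\zeta_{J_i}'$. Then
\[
Y_i:=x_i(J,U')=\Big(K^i,\ t_{J_i}\nu+v_i+\sum_{l<i}K^{i-l}U_l'\Big).
\]
Given $J_1,\ldots,J_{i-1}$, only the term $t_{J_i}\nu$ is random. Hence the
conditional laws of the $Y_i$ under $P$, over all $i$ and all histories of positive
probability, form a finite admissible family of finitely supported laws. Let
$\Theta$ be its mean set. By Lemma \ref{l-rep}(2),
$P(\rho_\Theta(T(Y))>r)\leq\delta$.

Consider the deterministic linear form $f(z,w)=\ell(w)-z\ell(\beta(v))$. Since
$\ell(U_l')=\ell(v_l)$, we have
\[
f(Y_i)=t_{J_i}-\sum_{l>i}K^{i-l}\ell(v_l),\qquad
f(T(Y))=\langle t,\alpha(J,U')\rangle+s\gamma(J,U').
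\]
By the choice of $K$, both the sum over $l>i$ and $\ell(\beta(v))$ have absolute
value at most $\epsilon$. So $f\leq m+\epsilon$ on $\Theta$, and $f$ has norm at
most $1+2\epsilon$. Therefore
\begin{equation}
P\big(\langle t,\alpha(J,U')\rangle+s\gamma(J,U')>m+r'\big)\leq\delta.
\label{e-shift}
\end{equation}
Now average (\ref{e-shift}) over uniform $v$. Given $J$, the vector $U'$ is then
uniform on a translated cube. The total variation distance between the laws of
$(J,U')$ and $(J,U)$ is at most $n(\Lambda+H)/(2A)\leq\delta$. Thus
(\ref{e-shift}) holds with $U$ in place of $U'$ and $2\delta$ in place of
$\delta$. Since $s\gamma\geq0$ for one of the two signs, the lemma follows.
\end{proof}

\begin{theorem}
\label{t-2}For $r,\delta\in(0,1/4]$ and $d\geq1$,
\begin{equation}
n_*(r,\delta,d,\infty)\asymp r^{-2}\Psi(d). \label{e-free}
\end{equation}
Moreover, if $d\to\infty$, $r\to0$ and $L/\log d\to a\in(1,\infty]$, where $a$ is
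not an integer, then
\begin{equation}
n_*(r,\delta,d,\infty)=(1+o(1))\frac d{r^2}\Big\lfloor\frac L{\log d}\Big\rfloor.
\label{e-stair}
\end{equation}
\end{theorem}

\begin{proof}
Write $n_*=n_*(r,\delta,d,\infty)$. We first prove that, for $0<\eta\leq1/8$ and
integers $k\geq1$ and $4/\eta^2\leq N\leq d-2$,
\begin{equation}
(4\delta)^{1/k}<\frac{\eta^3}{64N}\quad\Longrightarrow\quad
n_*\geq(1-4\eta)\frac{Nk}{r^2}. \label{e-key}
\end{equation}
Suppose that the hypothesis holds and the conclusion fails. Put
\[
n=\max\{n_*,Nk\},\qquad p=\frac{(1-2\eta)Nk}n,\qquad r'=(1-\eta)\sqrt p,
\qquad\lambda_0=(4\delta)^{1/(2k)}.
\]
Since $r\leq1/4$, we have $n<(1-4\eta)Nk/r^2$, and hence $r'>r$.

Define a law $Q$ of $J$ as follows. Given the past, $J_i=0$ with probability
$1-p$, and otherwise $J_i$ is uniform on a set $F_i\subset\{1,\ldots,N\}$. If at
most $(1-\eta)Nk$ nonzero labels have appeared, $F_i$ consists of the labels used
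fewer than $k$ times. Otherwise $F_i=\{1,\ldots,N\}$. In both cases
$|F_i|\geq\eta N$, so each nonzero label has conditional probability at most
$q:=p/(\eta N)\leq p$.

Let $G$ be the event that at most $(1-\eta)Nk$ of the $J_i$ are nonzero. Their
number is binomial with mean $(1-2\eta)Nk$, so $Q(G)\geq3/4$ by Chebyshev's
inequality. On $G$, each nonzero label occurs at most $k$ times, $Q$-a.s.

We use two kinds of scenarios. Their vectors $t$ form a bounded set, so Lemma
\ref{l-hide} provides a single $\alpha$ for all of them. The first is $P=Q$,
$t=-p^{-1/2}(1,\ldots,1)$, $m=-\sqrt p$. It gives
\begin{equation}
Q\Big(\sum_j\alpha_j<\eta p\Big)\leq4\delta\leq\lambda_0^2. \label{e-total}
\end{equation}
For the second, fix $1\leq j\leq N$ and $\lambda\in[\lambda_0,1]$. Obtain $P$ from
$Q$ by multiplying each conditional probability of the label $j$ by $\lambda^2$,
and moving the removed mass to the label $0$. Take $t=e_j/(\lambda\sqrt q)$ and
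$m=\lambda\sqrt q$. On $G$ we have $P\geq\lambda^{2k}Q$. Put $b=2\sqrt{pq}$. Since
$m+r'\leq2\sqrt p$, we obtain
\begin{equation}
Q(G\cap\{\alpha_j>\lambda b\})\leq4\delta\lambda^{-2k}\leq(\lambda_0/\lambda)^2.
\label{e-single}
\end{equation}
Integration in $\lambda$ gives $E_Q[1_G\min\{\alpha_j^+,b\}]\leq2\lambda_0b$. By
(\ref{e-total}), and by (\ref{e-single}) with $\lambda=1$, the event
\[
G\cap\Big\{\sum_j\alpha_j\geq\eta p\Big\}\cap\{\max_j\alpha_j\leq b\}
\]
has probability at least $3/4-(N+1)\lambda_0^2\geq1/2$. Consequently
\[
\frac{\eta p}2\leq2N\lambda_0b=4p\lambda_0\sqrt{N/\eta}.
\]
This means $\lambda_0^2\geq\eta^3/(64N)$, a contradiction. So (\ref{e-key}) holds.

The upper bound in (\ref{e-free}) is part of Theorem \ref{t-1}. For the lower
bound, by Step 2 of its proof, it suffices to verify (\ref{e-a}) and (\ref{e-b})
for $n_*$ with $\kappa=d$, when $d$ and $1/\delta$ exceed a large constant. Apply
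(\ref{e-key}) with $\eta=1/8$. The choice $k=1$,
$N=\min\{d-2,\lfloor2^{-18}/\delta\rfloor\}$ gives (\ref{e-a}), and the choice
$N=d-2$ gives (\ref{e-b}).

For (\ref{e-stair}), fix $\eta\in(0,1/8]$. Take $k=\lfloor a\rfloor$ if
$a<\infty$, and $k=\lfloor(1-\eta)L/\log d\rfloor$ if $a=\infty$. Then
$(4\delta)^{1/k}=o(1/d)$, so (\ref{e-key}) eventually applies with $N=d-2$. For the
opposite bound, take $k=\lfloor a\rfloor+1$ if $a<\infty$, and
$k=\lceil(1+\eta)L/\log d\rceil$ if $a=\infty$. Then $k\geq2$ and
$u=e(3/\delta)^{1/k}=o(d)$. With $N=(d+1)(k-1)$ and $n=\lceil(1+\eta)N/r^2\rceil$,
the error in Proposition \ref{p-helly} is $(1+o(1))\sqrt{N/n}$, which is eventually
at most $r$. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{remark}
\label{r-size}In Lemma \ref{l-hide}, $\Theta$ is a polytope and all errors are
parallel to one fixed coordinate axis. The diameter of $\Theta$ is at least
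$K^n-K$. Exponential size cannot be avoided: if $d$ is large and $\delta\leq1/d$,
then (\ref{e-main}) shows that $n_*$ can be of order $r^{-2}\Psi(d)$ only if
$\log(1+D/(dr))$ is at least of order $r^{-2}$. We do not determine the exact order
of $n_*$ for all intermediate values of $D$.
\end{remark}

Finally we show that, for small $r$, the factor depending on $d$ in (\ref{e-free})
disappears under classical independence. We use two standard facts. By John's
theorem, a nonempty compact convex set $\Gamma\subset\R^d$ contains a possibly
degenerate ellipsoid $\mathcal E$, with center $x_0$, such that
$\Gamma\subset x_0+d(\mathcal E-x_0)$. By the Vapnik--Chervonenkis bound
\cite[Section 8.3]{Ve} and the bounded differences inequality, the empirical measure
of $m\geq C(d+L)/\gamma^2$ classical i.i.d.\ points is within $\gamma$ of their law
on all half-spaces, with probability at least $1-\delta/6$.

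\begin{theorem}
\label{t-3}Let $r,\delta\in(0,1/4]$ and $r\leq d^{-3}$. For every $D\in[0,\infty]$,
\[
n_\otimes(r,\delta,d,D)\asymp r^{-2}\log(1/\delta).
\]
If in addition $\delta\leq1/d$, then
\[
\frac{n_*(r,\delta,d,\infty)}{n_\otimes(r,\delta,d,\infty)}\asymp\frac d{\log(d+1)}.
\]
\end{theorem}

\begin{proof}
The lower bound for $n_\otimes$ is (\ref{e-two}), and the second assertion follows
from the first and Theorem \ref{t-2}. For the upper bound take $k=\lceil L\rceil$,
$u=3e^2$, $\gamma=1/(40d^2)$ and $n=\lceil Ck/r^2\rceil\geq Ckd^6$, with $C$ large.
Define $M$ and $B$ by (\ref{e-par}), where now the $X_i$ are independent with laws
$\mu_i$ and $\theta_i=m_{\mu_i}$.

Use the seed to draw $m\asymp(d+L)/\gamma^2$ indices uniformly with replacement. We
have $m\leq n/4$. Let $P_m$ be the empirical measure of the selected observations
and $P_n$ that of the whole sample. Conditioning on the sample, we see that with
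probability at least $1-\delta/6$,
\begin{equation}
|P_m(H)-P_n(H)|\leq\gamma\quad\text{for every half-space }H. \label{e-vc}
\end{equation}
Since $M^2\geq e^2d^4/\gamma$, the count used for Lemma \ref{l-tail}(1) shows that,
with probability at least $1-e^{-\gamma n}\geq1-\delta/6$,
\begin{equation}
\#\{i:|\eps_i|>M/d^2\}<\gamma n. \label{e-few}
\end{equation}

Let $\Gamma$ be the intersection of the convex hulls of all sets of selected
observations with $P_m$-mass greater than $1-2\gamma$. By Helly's theorem, $\Gamma$
is nonempty. It also meets each half-space of $P_m$-mass at least $2\gamma(d+1)$:
apply Helly's theorem after adding the convex hull of the selected observations in
that half-space. Moreover, a closed half-space containing a point of $\Gamma$ has
$P_m$-mass at least $2\gamma$.

Take $\mathcal E$ and $x_0$ from John's theorem. Let $S$ be the box circumscribed
about $x_0+d(\mathcal E-x_0)$ along its principal axes. These choices can be made
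measurably, and
\begin{equation}
\Gamma\subset S\subset x_0+d^2(\Gamma-x_0). \label{e-box}
\end{equation}
Put $w_i=0$ for the selected indices and $w_i=(1-\rho_S(X_i)/M)^+$ for the others.
Define
\[
T=\frac{kd^2x_0+\sum_iw_iX_i}{kd^2+\sum_iw_i}.
\]
Given the selected indices and observations, the other $X_i$ are still independent
with laws $\mu_i$. This is where the product structure is used. We apply Lemma
\ref{l-tail}(3) conditionally to these observations, and Lemma \ref{l-tail}(1) to
the whole sample. With probability at least $1-\delta$, we then have (\ref{e-vc}),
(\ref{e-few}), $|B|<k$ and $|\sum_{i\notin B}w_i\eps_i|\leq4kM$. We work on this
event.

The complement of $S$ is a union of $2d$ open half-spaces which miss $\Gamma$. Hence
$P_n(S^c)\leq2d(2d+3)\gamma\leq1/4$, and $\sum_iw_i\geq n/2$.

Let $|v|=1$ and $y(x)=\langle v,x\rangle-g(v)$, so that
$y(X_i)\leq\langle v,\eps_i\rangle$. For $x\in\Gamma$, the half-space
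$\{y\geq y(x)\}$ contains at least $\gamma n$ observations. By (\ref{e-few}),
$y\leq M/d^2$ on $\Gamma$. By (\ref{e-box}), $y\leq M+d^2y(x_0)^-$ on $S$. Thus
$w_iy(X_i)\leq2M+d^2y(x_0)^-$ for every $i$. Using this bound for $i\in B$, we get
\[
kd^2y(x_0)+\sum_iw_iy(X_i)\leq kd^2y(x_0)^++2kM+4kM\leq7kM.
\]
Therefore $\rho_\Theta(T)\leq14kM/n=14\sqrt{uk/n}\leq r$.
\end{proof}

\end{document}
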